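# Exact Counting Capabilities of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the *half hot problem* of Scarselli, Gori, Tsoi, Hagenbuchner and Monfardini, in which a graph neural network (GNN) with random node labels must mark exactly half of the $n$ nodes of a $d$-regular graph. We show that the number of iterations required is $\Theta(n)$ for even $d$ and $\Theta(\log\log n)$ for odd $d$, and we determine how the probability of success grows with the number of iterations. More generally, we classify all the problems in which the nodes must output integers from a fixed finite set with total zero. Their complexity is $O(1)$, $\Theta(\log^* n)$, $\Theta(\log\log n)$ or $\Theta(n)$, and an arithmetic test decides which. It was known that balanced edge orientations can be used to halve a graph of odd degree. Our main step is a converse: on tree-like graphs, every local computation that keeps its total at zero is, up to a small error, the divergence of a locally computed flow.

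**Keywords**

Graph Neural Networks, Random Labels, Counting Constraints, Local Algorithms, Sinkless Orientation.

## I. Introduction

Many tasks on networks prescribe how many nodes must take a decision and leave open which ones. For example, half of the sensors of a network may have to stay awake, or a population may have to be divided into two groups of equal size. Such a requirement has a huge number of solutions, yet no node can verify it from its own neighborhood.

Graph neural networks (GNNs) compute by repeated exchanges between neighbors. Scarselli et al. [1] proved that they approximate in probability the functions that preserve the unfolding equivalence. Their first experiment concerns a task of the above kind, the half hot problem: output $+1$ on half of the nodes of a connected regular graph and $-1$ on the others. With equal labels this is impossible, so they attach random labels to the nodes. Random labels have since been shown to give approximation algorithms [2], universality on graphs of bounded size [3], and the simulation of polynomial time algorithms by recurrent GNNs [4]. Limitations are known for networks of restricted depth and width [5], and for networks whose Lipschitz constant does not depend on the graph [6].

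However, these results do not say how much computation the half hot problem needs. The closest results come from distributed computing. Ghaffari et al. [7] observed that, when all the degrees are odd, an orientation in which indegree and outdegree differ by one at every node divides the nodes into two equal parts. For bounded degrees, their method finds one in $O(\log n)$ rounds, or $O(\log\log n)$ rounds with randomness. Nir and Peleg [8] proved that, on a cycle, a deterministic local rule cannot guarantee any exact count other than $0$ and $n$. This leaves a natural question: which exact counts can a GNN achieve with few iterations, and can it do so by any mechanism other than passing units along the edges?

We answer this question for regular graphs of every fixed degree. One half, with odd degree, is the only nontrivial fraction of the nodes that can be selected in $o(n)$ iterations. Even then, a successful network implicitly computes an orientation without sinks, so that $\Omega(\log\log n)$ iterations are necessary. Both facts belong to a complete classification of zero-sum constraints. The lower bounds hold for any state dimension and any transition function. The upper bounds are attained by the contractive model of [1] with a scalar state.

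Section II recalls the model and Section III states the results. Section IV illustrates them on examples, Section V contains the proofs, and Section VI concludes.

## II. Graph neural networks

### A. Notation

Graphs are simple and undirected unless otherwise stated, and $n$ is the number of nodes. The neighbors of $v$ form the set $\mathrm{ne}[v]$. The *ball* $B(v,T)$ is the subgraph induced by the nodes at distance at most $T$ from $v$, rooted at $v$. The iterated logarithm is denoted by $\log^*$.

The labels $l_v$ are independent and uniform in $[0,1]$. Any other label distribution, and any number of independent random choices at a node, can be generated from such a label. To *resample* a set of nodes is to replace their labels by independent copies.

A degree $d\ge2$ and a finite output set $A\subset\mathbb Z$ are fixed throughout, and $\bar a=\max_{a\in A}|a|$. The positive constants $c,C$ and all implied constants depend only on $d$ and $A$. They may change from line to line.

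### B. The model

The non-positional GNN of [1], run for $T$ iterations from $x_v(0)=0$, is

$$x_v(t+1)=\sum_{u\in \mathrm{ne}[v]}h\big(l_v,x_u(t),l_u\big),\qquad o_v=g\big(x_v(T),l_v\big),\tag{1}$$

with states in $\mathbb R^s$. In [1], the global transition function $x(t)\mapsto x(t+1)$ is a contraction, and its fixed point is called the stable state. There is no global readout. Our lower bounds concern the following wider class.

**Definition 1:** LOCAL RULES

A *rule of radius $T$* gives each node an output $o_v\in A$ that is a measurable function of the isomorphism class of the labelled ball $B(v,T)$. The function may depend on $n$. ■

A GNN run for $T$ iterations, followed by any rounding of its outputs into $A$, is a rule of radius $T$.

*Remark 1:* A positional GNN that works for every assignment of positions also works when each node sorts its neighbors by an auxiliary random label. It then becomes a rule of radius $T+1$. Since the labels also provide identifiers, the results apply equally to the randomized LOCAL model of distributed computing. ■

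## III. Exact counting capabilities of GNNs

We first note that the restrictions of the model in [1] cost only one iteration. All the proofs are collected in Section V.

**Theorem 1:** IMPLEMENTATION OF LOCAL RULES

Consider a rule of radius $T$ on graphs of degree at most $d$, and let $\delta>0$ and $0<\mu<1$. There exist an integer $Q$ and infinitely differentiable functions $h,g$ such that the GNN (1), with $s=1$ and labels $\lceil Ql_v\rceil$,

1. is a contraction with constant $\mu$ in the maximum norm;
2. reaches its stable state after $T+1$ iterations;
3. agrees with the rule at any given node with probability at least $1-\delta$. ■

**Definition 2:** ZERO-SUM PROBLEMS

Let $\min A<0<\max A$ and $\gcd A=1$. The *zero-sum problem* requires $S=\sum_v o_v$ to be zero. Its *period* is $q=\gcd\{a-a':a,a'\in A\}$. Moreover, we set $b=1$ if $d$ is even and $b=2$ if $d$ is odd. ■

The half hot problem is the case $A=\{-1,1\}$. All the elements of $A$ have the same residue $a$ modulo $q$, and $\gcd(a,q)=1$. Thus a solution exists only if $q\mid n$, while a $d$-regular graph exists only if $b\mid n$. From now on, $n$ is a sufficiently large common multiple of $q$ and $b$.

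**Definition 3:** DEPTH

Let $p(n,T)$ be the supremum, over the rules of radius $T$, of the minimum of $P(S=0)$ over the connected $d$-regular graphs with $n$ nodes. The *depth* $D(n)$ is the least $T$ such that $p(n,T)\ge 2/3$. ■

**Theorem 2:** CLASSIFICATION OF ZERO-SUM PROBLEMS

1. If $q\nmid b$, then $D(n)=\Theta(n)$.
2. If $q=b=2$, and $\max A<d$ or $\min A>-d$, then $D(n)=\Theta(\log\log n)$.
3. In all other cases, $D(n)=O(1)$ if some $b$ elements of $A$, not necessarily distinct, add up to zero, and $D(n)=\Theta(\log^*n)$ otherwise. ■

The proof allows any constant in $(0,1)$ in place of $2/3$. For the half hot problem we can also describe what happens below the required depth. Independent coin tosses, the baseline used in [1], succeed with probability $\Theta(n^{-1/2})$.

**Theorem 3:** SUCCESS PROBABILITY IN THE HALF HOT PROBLEM

Let $A=\{-1,1\}$ and $T\ge1$. If $d$ is even, then

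$$p(n,T)=\Theta\Big(\min\big\{1,\sqrt{T/n}\big\}\Big).$$

If $d$ is odd, then

$$c\,\min\Big\{1,\frac{\exp(e^{cT})}{\sqrt n}\Big\}\ \le\ p(n,T)\ \le\ \frac{\exp(e^{CT})}{\sqrt n}.\qquad\blacksquare$$

Hence the advantage over coin tossing grows like $\sqrt T$ for even degree, and doubly exponentially for odd degree. The limit on this growth comes from a structural property, which requires two more notions.

**Definition 4:** SENSITIVITY AND FLOWS

Apply a rule to the infinite $d$-regular tree. Resampling a node changes finitely many outputs, and the *sensitivity* $\varepsilon$ is the probability that these changes do not add up to zero.

A *flow of radius $r$* assigns to each directed edge a real number $\theta(u,v)=-\theta(v,u)$. This number is a fixed measurable function, invariant under isomorphisms, of the directed edge and the labels at distance less than $r$ from $u$ or $v$. ■

If the outputs are the *divergence* of a flow, that is, $o_v=\sum_{u\in\mathrm{ne}[v]}\theta(v,u)$, then their total cancels edge by edge. The next theorem is a robust converse.

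**Theorem 4:** BALANCED RULES ARE DIVERGENCES

Let $d\ge3$. There is a constant $C$ with the following property. Suppose that a rule of radius $T\ge1$ has $|E\,o_v|\le1/4$ on the tree, and that $\delta=e^{CT}\varepsilon<1$. Then

1. there is a flow $\theta$ of radius $2T$ such that $P\big(o_v\ne\sum_{u\in\mathrm{ne}[v]}\theta(v,u)\big)\le\delta$;
2. $q$ divides $b$;
3. if $q=2$, then $\theta(u,v)$ is an odd integer with probability at least $1-\delta$. ■

To see the meaning of point 3, note that $d\ge3$ odd integers with sum $\pm1$ cannot all have the same sign. Therefore the signs of $\theta$ orient the edges with almost no sinks or sources, although the half hot problem does not mention edges at all.

The graphs that force linear depth in Theorem 2 are long and thin, but the role of parity persists on typical graphs.

**Corollary 1:** RANDOM REGULAR GRAPHS

Let $d\ge3$ and let $G$ be a uniformly random $d$-regular graph with $n$ nodes. With probability tending to one, the least radius of a rule having $P(S=0)\ge2/3$ on $G$ is $\Theta(\log n)$ in case 1 of Theorem 2, and $\Theta(\log\log n)$ in case 2. ■

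Running a contractive GNN to convergence moves the cost from the number of iterations to the output function.

**Corollary 2:** STABLE STATES

Suppose that, on every connected $d$-regular graph with $n$ nodes, a GNN is a contraction with constant $\mu$ in the maximum norm and its stable state has norm at most $M$. Let $g$ be $\Lambda$-Lipschitz in the state. Suppose also that on each such graph, with probability at least $2/3$, half of the stable outputs are at least $\rho>0$ and the others are at most $-\rho$. Then

$$\Lambda M/\rho\ \ge\ (1/\mu)^{D(n)-1},$$

where $D(n)$ is the depth of the half hot problem. For even $d$ and fixed $\mu$, this bound is exponential in $n$. ■

The presented theory extends the two earlier results mentioned in the introduction. The bound $O(\log\log n)$ for $A=\{-1,1\}$ follows from [7], and Theorems 2 and 4 show that it cannot be improved by any other method. The obstruction of [8] is extended from deterministic rules on cycles to randomized rules and to every degree, with its exceptions identified. Classifications of local algorithms are known for constraints that can be checked locally, e.g. [9], but the condition $S=0$ is not of this kind.

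Theorem 4 is a probabilistic analogue, on trees, of the representation of additive conserved quantities of cellular automata by currents [10]. The $\Omega(\log\log n)$ bound for sinkless orientations is due to Brandt et al. [11]. The new ingredient is the extraction of such an orientation from a single global equation.

## IV. Examples

### A. Selecting a fraction of the nodes

Marking exactly a fraction $i/j\in(0,1)$ of the nodes, with $\gcd(i,j)=1$, is the zero-sum problem for $A=\{-i,j-i\}$. Its period is $j$. Thus the depth is $\Theta(n)$ unless $i/j=1/2$ and $d$ is odd.

The experiment in [1] used at most ten nodes and did not report its results by degree, so it neither supports nor contradicts these asymptotic statements.

### B. Enlarging the output set

If $d=3$ and the outputs $\pm3$ are also allowed, one iteration suffices: orient each edge towards its larger label and output outdegree minus indegree. Table I shows that all four complexities already occur on cubic graphs.

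TABLE I. THE DEPTH OF SOME ZERO-SUM PROBLEMS

| $A$ | $q$ | $d$ even | $d=3$ | $d\ge5$ odd |
|---|---|---|---|---|
| $\{-1,1\}$ | 2 | $\Theta(n)$ | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
| $\{-1,2\}$ | 3 | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $\{-3,-1,1,3\}$ | 2 | $\Theta(n)$ | $O(1)$ | $\Theta(\log\log n)$ |
| $\{-3,1,7\}$ | 2 | $\Theta(n)$ | $\Theta(\log^*n)$ | $\Theta(\log\log n)$ |
| $\{-1,1,2\}$ | 1 | $\Theta(\log^*n)$ | $O(1)$ | $O(1)$ |

## V. Proofs

### A. Proof of Theorem 1: IMPLEMENTATION OF LOCAL RULES

As in [1], the idea is to store the unfolding tree in the state. The unfolding tree of $v$ of height $0$ is its label. That of height $t+1$ consists of its label and the multiset of the trees of height $t$ of its neighbors.

There are finitely many unlabelled balls of radius $T$. By martingale convergence, if $Q$ is a large power of two, the rule agrees with a function of the ball with rounded labels, except with probability $\delta/2$. For large $Q$, the rounded labels in $B(v,T+1)$ are also distinct, except with probability $\delta/2$. In that case the unfolding tree of height $R=T+1$ determines the ball $B(v,T)$ with rounded labels, by identifying nodes with equal labels. It therefore suffices to encode this tree. Below, $l_v$ denotes the rounded label.

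Number the finitely many trees of each height. Put $k_0(v)=0$ and $k_{t+1}(v)=\sum_{u\in\mathrm{ne}[v]}(d+1)^{i_t(u)}$, where $i_t(u)$ is the number of the tree of height $t$ of $u$. Then $(l_v,k_t(v))$ determines the tree of height $t$ of $v$. Consequently

$$k_{t+1}(v)=\sum_{u\in\mathrm{ne}[v]}H_t\big(l_u,k_t(u)\big)$$

for finite tables $H_0,\dots,H_{R-1}$ of nonnegative integers, which we extend by zero. Let $M$ be $d$ times their largest entry.

We use states of the form $\sum_{j=1}^R\gamma_jk_j$, with digits $k_j\in\{0,\dots,M\}$, $\gamma_1=1$ and $0<\gamma_{j+1}\le\gamma_j/(4M)$. To a string $k_1,\dots,k_t$ associate the closed interval with center $\sum_{j\le t}\gamma_jk_j$ and radius $\gamma_t/3$. The interval of a string contains those of its extensions, and distinct strings of equal length have disjoint intervals. Hence there is a smooth, compactly supported function $\tilde H_t(l,x)$ that equals $H_t(l,k_t)$ whenever $l$ is a label and $x$ lies in the interval of $k_1,\dots,k_t$.

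This function involves only $\gamma_1,\dots,\gamma_t$, so we may then choose $\gamma_{t+1}$ with $d\gamma_{t+1}\sup|\partial_x\tilde H_t|\le\mu/R$. Set

$$h(l_v,x,l_u)=\gamma_1H_0(l_u,0)+\sum_{t=1}^{R-1}\gamma_{t+1}\tilde H_t(l_u,x).$$

The global transition function is a contraction with constant $\mu$. By induction, $x_v(t)$ has the required form and its first $\min(t,R)$ digits are $k_1(v),k_2(v),\dots$. Thus the state is stable after $R$ iterations. A smooth $g$ interpolates the finitely many required outputs. ■

### B. Proof of Theorem 2: CLASSIFICATION OF ZERO-SUM PROBLEMS

We prove the upper bounds first. We then establish an anti-concentration estimate and apply it to two families of graphs. The last part uses Theorem 4, which is proved independently in Section V-D.

#### B.1 Upper bounds

All the constructions divide the nodes into sets that choose their outputs jointly. Arbitrary choices are made according to the order of the labels.

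**Lemma 1:** Let $\min A<\alpha\le\alpha'<\max A$. For all large $k$, every integer $z\in[\alpha k,\alpha'k]$ with $z\equiv ka\pmod q$ is a sum of $k$ elements of $A$.

*Proof:* Let $m=\min A$ and $w=\max A-m$. Modulo $w$, the set $A-m$ generates the multiples of $q$. Hence some sum $y$ of at most $w$ of its elements satisfies $y\equiv z-km\pmod w$, and $0\le y\le w^2$. For large $k$, the integer $j=(z-km-y)/w$ lies in $[0,k-w]$. Take the elements of $A$ corresponding to $y$, then $j$ copies of $\max A$, and complete with copies of $m$. ■

A *cluster* is a connected set of nodes. In the next three lemmas $k$ is a constant, the graphs are connected with degrees at most $d$, and every node learns the part that contains it.

**Lemma 2:** On graphs with $k\le n\le N$, a partition into clusters of bounded size, each with at least $k$ nodes, can be computed with radius $O(\log^*N)$ and failure probability at most $N^{-2}$.

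*Proof:* The first $\lceil4\log_2N\rceil$ bits of the labels are distinct identifiers, except with probability $N^{-2}$. Given such identifiers, a maximal independent set of a graph of bounded degree can be found in $O(\log^*N)$ rounds [12]. Apply this to the graph that joins nodes at distance at most $2k$. Assign each node to the nearest selected node, breaking ties by the labels of the selected nodes. Each part is connected, contains a ball of radius $k$, and lies in a ball of radius $2k$. ■

Orient each edge towards its larger label. The *flux* $\mathrm{fl}(U)$ is the number of edges leaving $U$ minus the number entering it. The flux is additive over disjoint sets, and in a $d$-regular graph $\mathrm{fl}(U)\equiv d|U|\pmod 2$. The next lemma adapts the symmetry breaking of Naor and Stockmeyer [13].

**Lemma 3:** A partition into clusters of bounded size, each with zero flux or with more than $k$ nodes, can be computed with constant radius.

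*Proof:* Start from singletons and repeat the following phase $k$ times.

Each cluster numbers its boundary edges. Its *type* lists, for every $i$, whether edge $i$ leaves or enters, and the number $\pi(i)$ given to that edge by the cluster at its other end. If all the neighbors of $U$ have the type of $U$, then $\pi$ is an involution that exchanges leaving and entering edges, so $\mathrm{fl}(U)=0$. Hence every cluster with nonzero flux has a neighbor of another type.

Color each edge between clusters of different types by the unordered pair of the values (type, number) at its two ends. The number of colors is bounded, and edges that meet a common cluster have distinct colors. Processing the colors in turn gives, with constant radius, a maximal matching of clusters along these edges. Merge the matched pairs. By maximality, each unmatched cluster with nonzero flux has a matched neighbor, and it joins that neighbor.

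The sizes remain bounded. A new cluster with nonzero flux contains an old one with nonzero flux, together with at least one other cluster. Thus after $j$ phases it has more than $j$ nodes. ■

**Lemma 4:** Let $N$ be large. On graphs with odd degrees and $k+4\le n\le N$, a partition into sets of even size at least $k$, whose nodes are at bounded distances, can be computed with radius $O(\log\log N)$ and failure probability at most $1/N$.

*Proof:* We use the edge contraction technique of [7], together with [7, Lemma 2.6], which builds on [14]. That lemma gives a randomized algorithm that orients any multigraph with $N$ vertices in $O(\log\log N)$ rounds so that, with high probability, every vertex of degree at least $5$ has outdegree at least $2$. By padding with isolated vertices up to a power of $N$, we may apply it to multigraphs with at most $N$ vertices, with failure probability $N^{-2}$.

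Compute clusters of size at least $k+4$ by Lemma 2. Contract them and delete the loops. The resulting multigraph has bounded degrees, and the degree of each cluster has the parity of its size.

Orient the multigraph as above. Each vertex of degree at least $5$ replaces two of its outgoing edges by one edge between their heads, which is discarded if it is a loop. Different vertices use different edges. No degree increases or changes parity, and every degree of at least $5$ decreases. After a bounded number of repetitions, all the degrees are at most $4$. Throughout, edges join clusters at bounded distance, so each round can be simulated with constant radius.

Finally, along each remaining edge, one cluster hands one node to the other. All the sizes become even and remain at least $k$. ■

We now obtain the upper bounds, taking $k$ large enough for Lemma 1.

- In case 1, a rule of radius $n$ sees the whole graph and applies Lemma 1 with $z=0$.
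- In case 2, each set of Lemma 4 chooses outputs with sum zero.
- In case 3 with $q=1$, each cluster of Lemma 2 chooses outputs with sum zero.
- In case 3 with $q=b=2$, we have $\min A\le-d$ and $\max A\ge d$. A cluster $U$ of Lemma 2 satisfies $|\mathrm{fl}(U)|\le(d-2)|U|+2\le(d-1)|U|$ and $\mathrm{fl}(U)\equiv|U|\pmod2$. By Lemma 1, it can choose outputs with sum $\mathrm{fl}(U)$. The fluxes add up to zero.

It remains to consider case 3 when $b$ elements of $A$ add up to zero. If $b=1$, every node outputs $0$. If $b=2$, use Lemma 3. A cluster with zero flux has even size and outputs opposite values in pairs. The other clusters are large and proceed as above.

#### B.2 Anti-concentration

Conditioning that turns a locally computed sum into a sum of independent terms is a standard device; see e.g. [15].

**Lemma 5:** Consider a rule of radius $T$ on a finite graph.

1. Suppose that $W_1,\dots,W_M$ are sets of nodes at pairwise distances greater than $4T$, and that resampling any one of them changes $S$ with probability at least $\eta>0$. Then $P(S=0)\le C/\sqrt{M\eta}$.
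2. If all the balls of radius $2T$ have at most $V$ nodes and $ES\neq0$, then $P(S=0)\le\bar a^2nV/(ES)^2$.

*Proof:* Point 2 is Chebyshev's inequality, since outputs at distance greater than $2T$ are independent.

For point 1, condition on the labels outside $\bigcup_jW_j$. Then $S$ is a constant plus a sum of independent variables $Y_j$, where $Y_j$ is the total output within distance $T$ of $W_j$. Let $\eta_j$ be the conditional probability that two independent copies of $Y_j$ differ, so that $\eta_j\le2(1-\max_yP(Y_j=y))$. The Kolmogorov–Rogozin inequality [16] states that independent integer variables satisfy

$$\max_zP\Big(\sum_jY_j=z\Big)\le C\Big(\sum_j\big(1-\max_yP(Y_j=y)\big)\Big)^{-1/2}.$$

Hence the conditional probability of $S=0$ is at most $C(\sum_j\eta_j)^{-1/2}$.

The variable $\eta_j\in[0,1]$ depends only on labels within distance $2T$ of $W_j$. Thus the $\eta_j$ are independent, and their means are at least $\eta$. By Chebyshev's inequality, $\sum_j\eta_j\ge M\eta/2$ except with probability $4/(M\eta)$. The claim follows, being trivial when $M\eta<1$. ■

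#### B.3 Lower bounds on ring-like graphs

Let $m=n/b$. For even $d$, take the Cayley graph of $\mathbb Z_m$ with generators $\pm1,\dots,\pm d/2$. For odd $d$, take that of $\mathbb Z_m\times\mathbb Z_2$ with generators $(\pm1,0),\dots,(\pm(d-1)/2,0)$ and $(0,1)$. In both cases the graph is a ring of $m$ *cells* with $b$ nodes each. The tuple of the labels of a cell will be called a *letter*.

Fix a rule of radius $T\ge1$ and put $L=2dT$. We may assume $m\ge10L$, since otherwise the bounds below are trivial. The total output of a cell is a function $f$ of the $L+1$ letters centered at it, and $f$ is the same for all the cells. Its values are sums of $b$ elements of $A$. Let $Ef$ be its mean, so that $ES=m\,Ef$.

For a word $w$, let $\Phi(w)$ be the sum of $f$ over its windows of $L+1$ consecutive letters. Then

$$\Phi(wzw')=\Phi(wz)+\Phi(zw')\qquad\text{if }|z|=L.\tag{2}$$

Below, distinct symbols denote independent random words, and $y,z,y',z'$ have length $L$. Let

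$$\eta=P\big(\Phi(ywz)\ne\Phi(yw'z)\big),\qquad|w|=|w'|=3L.$$

This is the probability that resampling $3L$ consecutive cells changes $S$. There are $\lfloor m/5L\rfloor$ such blocks at pairwise distances greater than $4T$. If $\eta>0$, Lemma 5 gives

$$P(S=0)\le C\sqrt{T/(n\eta)}.\tag{3}$$

The next lemma shows that, if replacing letters rarely changes the total, then inserting a letter changes it by an almost constant amount. For $|x|=\ell$, put $\Delta_\ell(y,x,z)=\Phi(yxz)-\Phi(yz)$.

**Lemma 6:** If $\eta\le1/(48\bar a)$, there is an integer $\kappa\equiv ba\pmod q$ such that $P(\Delta_1\ne\kappa)\le2\eta$ and $|Ef-\kappa|\le1/2$.

*Proof:* Let $1\le\ell\le L$, $|x|=|x'|=\ell$ and $|u|=L-\ell$. The words $yxzuy'z'$ and $yzuy'x'z'$ both consist of $y$, a random middle part of length $3L$, and $z'$. Comparing each of them with $ywz'$ for a fresh $w$, we see that their values of $\Phi$ agree with probability at least $1-2\eta$.

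By (2), the difference of these values is $\Delta_\ell(y,x,z)-\Delta_\ell(y',x',z')$, a difference of independent copies. Hence some integer $\kappa_\ell$ satisfies $P(\Delta_\ell=\kappa_\ell)\ge1-2\eta$.

An insertion of $\ell+1$ letters is an insertion of $\ell$ letters followed by an insertion of one. Thus $\Delta_{\ell+1}$ is the sum of two variables distributed as $\Delta_\ell$ and $\Delta_1$. Since $6\eta<1$, we get $\kappa_{\ell+1}=\kappa_\ell+\kappa_1$ for $\ell<L$. Therefore $\kappa_L=L\kappa$, where $\kappa=\kappa_1$.

Now $E\Delta_L=L\,Ef$, and both $|\Delta_L|$ and $|\kappa_L|$ are at most $6L\bar a$. It follows that $|Ef-\kappa|\le24\bar a\eta\le1/2$. Finally, $\Delta_1$ is a sum of $L+1$ values of $f$ minus a sum of $L$ values, so $\kappa\equiv ba\pmod q$. ■

If $\eta>1/(48\bar a)$, then (3) gives

$$P(S=0)\le C\sqrt{T/n}.\tag{4}$$

If $\eta\le1/(48\bar a)$ and $\kappa\ne0$, then $|ES|\ge m/2$. Since the balls of radius $2T$ have $O(T)$ nodes, (4) follows from point 2 of Lemma 5. When $q\nmid b$, the value $\kappa=0$ is impossible. Hence (4) always holds in case 1, and $D(n)=\Omega(n)$.

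Suppose next that no $b$ elements of $A$ add up to zero, so that $f$ never vanishes. Either (4) holds, or Lemma 6 applies with $\kappa=0$. In the latter situation we use Ramsey's theorem, as in [13]. There is an $R$ with $\log^*R=O(T)$ such that every coloring of the $(L+1)$-subsets of $\{1,\dots,R\}$ with $|A|^2$ colors has a homogeneous set of size $2L+1$ [17].

Therefore any sequence of $R$ letters has a subsequence $yxz$, with $|x|=1$, such that $f$ is constant on its subsequences of length $L+1$. For this subsequence, $\Delta_1$ equals that constant and is not zero. Taking the $R$ letters at random, the union bound gives $1\le2^RP(\Delta_1\neq0)\le2^{R+1}\eta$. By (3), $P(S=0)\le C\sqrt{T2^R/n}$. Thus $D(n)=\Omega(\log^*n)$.

#### B.4 Lower bounds on tree-like graphs

Let $d\ge3$. Deleting an edge of the infinite tree leaves two independent, identically distributed labelled rooted trees, called *branches*. The first level of a branch is its root.

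A *claim rule of type $(r,r')$* decides whether a node claims an incident edge. It uses, invariantly under isomorphisms, the first $r$ levels of the node's own branch and the first $r'$ levels of the other. A *sink* is a node that claims no edge, and a *conflict* is an edge claimed by both ends. The next lemma is the round elimination argument of [11], which we include in the form needed here.

**Lemma 7:** If, under a claim rule of type $(r,r)$, sinks and conflicts both have probability at most $\beta$, then $\beta\ge(d+1)^{-2(d+1)^{2r}}$.

*Proof:* We may assume $0<\beta<1$. Put $t=\beta^{1/(d+1)}$. We describe two reductions, each of which replaces the bound $\beta$ by $(d+1)t$.

*From $(r,r)$ to $(r,r-1)$.* Let $v$ claim an edge if, given the labels of $B(v,r-1)$, the old rule claims it with probability greater than $1-t$. Given these labels, the $d$ old decisions of $v$ are independent. Hence a new sink is an old sink with conditional probability at least $t^d$, and new sinks have probability at most $\beta/t^d=t$. The probability of a new claim that is not an old claim is at most $t$. Thus new conflicts have probability at most $\beta+2t$.

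*From $(r,r-1)$ to $(r-1,r-1)$.* Let $v$ claim an edge if, given the first $r-1$ levels of both branches, the old rule claims it with probability at least $t$. Given these levels, the old decisions of the two ends are independent. Hence new conflicts have probability at most $\beta/t^2\le t$. The probability of an old claim that is not a new claim is at most $t$. Thus new sinks have probability at most $\beta+dt$.

Bounds of at least one hold trivially, so the reductions can be iterated. After $2r$ of them, the bound is at most $(d+1)^2\beta^{(d+1)^{-2r}}$. A rule of type $(0,0)$ claims every edge or none, so this quantity is at least one. ■

For rules with $T\geq1$ and $|E\,o_v|\le1/4$ on the tree, we deduce

$$\varepsilon\ge e^{-CT}\ \text{ in case 1},\qquad\varepsilon\ge\exp(-e^{CT})\ \text{ in case 2}.\tag{5}$$

Both inequalities are immediate if $\delta\ge1$ in Theorem 4, and in case 1 point 2 of that theorem excludes $\delta<1$.

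In case 2 with $\delta<1$, suppose that $\max A<d$; the other possibility is symmetric. Let $v$ claim the edges with $\theta(v,u)<0$. There are no conflicts. Except with probability $(d+1)\delta$, the $d$ values $\theta(v,u)$ are odd integers whose sum is $o_v<d$, so one of them is negative. Lemma 7 with $r=2T$ now gives (5).

Call a $d$-regular graph *tree-like* if $B(v,\lfloor\frac15\log_dn\rfloor)$ is a tree for all but $n/(10\bar a)$ nodes $v$. In the configuration model, exploring such a ball exposes $O(n^{1/5})$ pairs, each of which closes a cycle with probability $O(n^{-4/5})$. The model gives a simple graph with probability bounded away from zero [18]. By Markov's inequality, a random $d$-regular graph is therefore tree-like with probability tending to one. With probability tending to one it is also connected, with diameter $O(\log n)$ [19].

**Lemma 8:** On a tree-like graph, every rule of radius $T\ge1$ has $P(S=0)\le e^{CT}/\sqrt n$ in case 1, and $P(S=0)\le\exp(e^{CT})/\sqrt n$ in case 2.

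*Proof:* We may assume $2T\le\frac15\log_dn$, since otherwise the bounds exceed one for large $C$.

If $|E\,o_v|>1/4$ on the tree, then $|ES|\ge\frac9{10}\cdot\frac n4-\frac n{10}=\frac n8$, and point 2 of Lemma 5 applies. Otherwise, greedily choose at least $ne^{-CT}$ nodes at pairwise distances greater than $4T$ whose balls of radius $2T$ are trees. Resampling any one of them changes $S$ with probability $\varepsilon$. Point 1 of Lemma 5 and (5) give the result. ■

In case 2, Lemma 8 yields $D(n)=\Omega(\log\log n)$. This completes the proof of Theorem 2. ■

### C. Proof of Theorem 3: SUCCESS PROBABILITY IN THE HALF HOT PROBLEM

The upper bounds on $p(n,T)$ are (4) and Lemma 8.

For the lower bounds, we construct disjoint pairs of nodes with opposite outputs, and let the $Z$ unpaired nodes toss fresh fair coins. Since $n$ is even, so is $Z$. By Jensen's inequality,

$$P(S=0)=E\left[\binom Z{Z/2}2^{-Z}\right]\ge E\big[(1+2Z)^{-1/2}\big]\ge(1+2EZ)^{-1/2}.\tag{6}$$

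For bounded $T$ it suffices to take $Z=n$, so let $T$ be large.

*Even degree.* Start with every node as the representative of its own group, and let $r_j=(5/4)^j$. At step $j=0,1,\dots$, each representative tosses a coin. If it gets tails and some representative within distance $r_j$ gets heads, it hands its group to one such representative and retires.

Let $m_j$ be the number of groups before step $j$, and suppose $r_j\le n$. At most $2n/r_j$ representatives have no other within distance $r_j$, because their balls of radius $\lfloor r_j/2\rfloor$ are disjoint and each has at least $r_j/2$ nodes. Every other representative retires with probability at least $1/4$. Hence

$$Em_{j+1}\le\tfrac34Em_j+\frac n{2r_j},$$

and $Em_j\le10n/r_j$ by induction.

The groups present before step $j$ are computed with radius $O(r_j)$. Stop at a value $r_j=\Theta(\min\{T,n\})$ for which this radius is at most $T$, and pair all but at most one node of each group. Then $EZ\le Cn/\min\{T,n\}$, and (6) gives the claim.

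*Odd degree.* Run the procedure of Lemma 4 with $k=2$ and a large parameter $N$, even if $n>N$. Each node names the set it has computed, or its own singleton if the computation is undefined. A set is *confirmed* if it has even size and all its members name it. Confirmed sets are disjoint, and we pair the nodes within each. The whole computation has radius $R=O(\log\log N)$, and we may assume $R\ge6$.

A given node $v$ is unpaired with probability at most $1/N$. If $n\le N$, this is Lemma 4. Otherwise, take $B(v,R)$ and attach a new leaf in place of every edge that leaves it. This graph is connected, has odd degrees at most $d$, and has between $6$ and $d^{R+2}\le N$ nodes. The ball of radius $R$ around $v$ is unchanged, so Lemma 4 applied to this graph gives the same bound.

Thus $EZ\le n/N$. For a small $c$, the choice $N=\lceil\exp(2e^{cT})\rceil$ gives $R\le T$, and (6) completes the proof. ■

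### D. Proof of Theorem 4: BALANCED RULES ARE DIVERGENCES

We say that an event is *typical* if it fails with probability at most $e^{O(T)}\varepsilon$. An intersection of $e^{O(T)}$ typical events is typical. Only a bounded number of implied constants will occur. We take $C$ much larger than all of them, so that every quantity $e^{O(T)}\varepsilon$ below is at most $\delta/8<1/8$.

Resampling one node at a time shows that, when $e^{O(T)}$ nodes are resampled, the changes of the outputs typically add up to zero. The proof has four steps.

*Step 1:* SPLITTING THE INTERACTION ACROSS AN EDGE

Join the roots of two independent branches $X,Y$ by an edge. Let $I(X,Y)$ be the total output of the nodes of $X$ at depth less than $T$, where the root has depth zero. Let

$$J(X,Y)=I(X,Y)+I(Y,X).$$

The function $J$ is symmetric, is bounded by $e^{O(T)}$, and depends only on the first $2T$ levels of the branches. The outputs at depth at least $T$ in a branch do not depend on the other branch.

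Obtain $X'$ and $Y'$ by resampling the first $2T$ levels of $X$ and $Y$. Replacing $X$ by $X'$ next to $Y$ changes the total by $J(X',Y)-J(X,Y)$ plus a term that depends only on $X$ and $X'$. The same replacement next to $Y'$ changes it by $J(X',Y')-J(X,Y')$ plus the same term. Both changes are typically zero. By subtraction, for four independent branches we typically have

$$J(X,Y)+J(X',Y')=J(X,Y')+J(X',Y).\tag{7}$$

Take two further independent branches $Z,Z'$, and define

$$\phi(X)=\tfrac12\big(J(X,Z)+J(X,Z')-J(Z,Z')\big).$$

Apply (7) with $(X',Y')=(Z,Z')$ and with $(X',Y')=(Z',Z)$, and average the two identities. We find that typically

$$J(X,Y)=\phi(X)+\phi(Y).\tag{8}$$

By Fubini's theorem, we can fix $Z,Z'$ so that (8) remains typical. Then $\phi$ is a deterministic function with values in $\frac12\mathbb Z$.

*Step 2:* DEFINING THE FLOW

For an edge with branches $X\ni u$ and $Y\ni v$, set

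$$\theta(u,v)=\begin{cases}I(X,Y)-\phi(X)&\text{if (8) holds,}\\0&\text{otherwise.}\end{cases}$$

By (8), $\theta$ is antisymmetric. It has radius $2T$, takes values in $\frac12\mathbb Z$, and is bounded by $e^{O(T)}$. Its mean is zero, since $X$ and $Y$ are exchangeable.

*Step 3:* COMPUTING THE DIVERGENCE

Let $u_1,\dots,u_d$ be the neighbors of $v$, and let $X_i\ni u_i$ and $Y_i\ni v$ be the branches of the edge $(u_i,v)$. Define

$$\psi=o_v+\sum_{i=1}^d\big(I(X_i,Y_i)-\phi(X_i)\big)=\sum_{w\in B(v,T)}o_w-\sum_{i=1}^d\phi(X_i).$$

By the first expression, typically $\psi=o_v-\sum_i\theta(v,u_i)$. By the second, resampling $v$ typically leaves $\psi$ unchanged. Moreover,

$$\psi=\big(J(X_1,Y_1)-\phi(X_1)\big)+\sum_{\substack{w\in Y_1\\ \mathrm{dist}(w,v)=T}}o_w-\sum_{i\ge2}\phi(X_i).$$

The last two terms depend only on $Y_1$, and the first typically equals $\phi(Y_1)$. Hence resampling all of $X_1$ typically leaves $\psi$ unchanged, and the same holds for every $X_i$.

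Resampling $v,X_1,\dots,X_d$ in turn produces an independent copy of $\psi$ that typically equals $\psi$. A discrete variable that typically equals a variable independent of it is typically constant, because the probability of equality is at most its largest atom. Thus $\psi$ typically equals some $\kappa\in\frac12\mathbb Z$, with $|\kappa|\le e^{O(T)}$.

Taking expectations of $o_v-\sum_i\theta(v,u_i)$ gives $|E\,o_v-\kappa|\le e^{O(T)}\varepsilon<1/8$. Since $|E\,o_v|\le1/4$, we conclude that $\kappa=0$. This proves point 1.

*Step 4:* REDUCING THE FLOW MODULO $q$

Fix an edge $(u,v)$, and let $U$ be the set of the nodes at depth at most $4T$ in the branch $X\ni u$. Let $\partial U$ consist of the edges of $X$ directed from depth $4T$ to depth $4T+1$. Typically, the identity of point 1 holds at every node of $U$. Adding these identities cancels the internal edges, and every output is congruent to $a$. Hence, in the group $\frac12\mathbb Z/q\mathbb Z$, typically

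$$\theta(u,v)\equiv a|U|-\sum_{e\in\partial U}\theta(e).$$

The right side depends only on labels at depth greater than $2T$ in $X$, and the left side does not depend on these labels. The two sides are therefore independent, so $\theta(u,v)$ is typically congruent to a constant $\omega$.

All the directed edges have the same distribution, so they share this constant. Antisymmetry and point 1 give

$$2\omega\equiv0,\qquad d\omega\equiv a\pmod q.$$

Since $bd$ is even, $ba\equiv bd\omega\equiv0$. As $\gcd(a,q)=1$, it follows that $q\mid b$, which is point 2. If $q=2$, the first congruence says that $\omega$ is an integer, and the second says that it is odd. This is point 3. ■

### E. Proof of Corollaries 1 and 2: RANDOM REGULAR GRAPHS AND STABLE STATES

The lower bounds of Corollary 1 follow from Lemma 8, since $G$ is tree-like with probability tending to one. In case 1, a rule whose radius is the diameter, which is $O(\log n)$, sees the whole graph and applies Lemma 1. In case 2, the upper bound is that of Theorem 2.

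For Corollary 2, let $x$ be the stable state. Starting from zero, we have $\|x(T)-x\|\le\mu^TM$. If $\Lambda M\mu^T<\rho$, then the signs of the outputs after $T$ iterations form a rule of radius $T$ that succeeds with probability at least $2/3$ on every connected $d$-regular graph with $n$ nodes. This is impossible for $T=D(n)-1$. ■

## VI. Conclusions

We determined the order of the number of iterations that a GNN with random labels needs in order to satisfy any zero-sum constraint on regular graphs of fixed degree. Four complexities occur. For the half hot problem, the parity of the degree separates $\Theta(n)$ from $\Theta(\log\log n)$. The latter bound is optimal because a network that keeps its total fixed must compute a flow, and in this problem the flow must take odd values.

The results concern what a GNN can represent. They do not bound the size of the feedforward networks that implement $h$ and $g$, nor do they show that training finds the flow. Other open questions are the dependence of the constants on $d$ and the classification of several simultaneous counting constraints, for which the flow becomes vector valued.
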